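# One Projection for All Split Points: Sharp Limits for Lower Bounds on Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower confidence bounds on the total variation distance are commonly computed from a one-dimensional projection of the data. For observations ordered in time, a single projection is often reused to compare past and future at many split points. We ask how much of the distance can survive this reuse. For $k$ given splits we find the exact worst-case average fraction, which is asymptotically $\sqrt{8/(\pi k)}$. Our main results concern all splits at once. With $K$ change points, the best projection retains a fraction of order $K^{-1/2}$ in the worst case. With no assumption on the drift, one projection retains a distance of order $\lambda^{3/2}$ at every interior split where the true distance is at least $\lambda$, and this order is optimal. Consequently, reusing a projection moves the worst-case detection boundary of cutoff-based bounds from $N^{-1/2}$ to $N^{-1/3}$.

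**Keywords:** two-sample testing, distributional difference, change detection, classification, plank theorems

## 1. Introduction

Comparing the past of a data set with its future is a two-sample problem for each choice of the dividing time. Since Friedman [1], a standard way to treat such problems in high dimension has been to reduce the observations to a real-valued score. Näf, Michel and Meinshausen [2] use such a *projection* $\rho$ to construct high-probability lower bounds (HPLBs) on the total variation (TV) distance. Their bounds target the Kolmogorov distance between the two projected distributions. For a single pair of distributions this loses nothing if $\rho$ is the Bayes probability.

The situation changes for a family $(P_t)$ indexed by time. Each split point $s$ has its own distance $\lambda(s)$ between past and future, and its own Bayes probability. In Sections 4 and 5 of [2], time is regressed on the observation once, and the fitted function is used at all splits. The justification given there is that, for a single change point, the regression function is an affine function of the Bayes probability.

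The curve reported in such an analysis is therefore the TV curve as seen through one projection. We ask: *how much of the curve $s\mapsto\lambda(s)$ can one projection see, if the cutoff may be chosen anew at each split?*

### 1.1. Toy motivating example

Let time $T$ be uniform on $(0,1)$ and let $Z\in[0,2\pi)$ be an angle. On the four quarters of the time axis, let the density of $Z$ relative to the uniform law be
$$1+\tfrac12\cos z,\qquad 1+\tfrac12(\sin z-\cos z),\qquad 1-\tfrac12(\sin z+\cos z),\qquad 1+\tfrac12\cos z .$$
The past and future densities at split $s$ differ by $\langle v_s,(\cos z,\sin z)\rangle/(s(1-s))$. The vector $v_s$ moves linearly between the values $(\frac18,0)$, $(0,\frac18)$ and $(-\frac18,0)$, taken at $s=\frac14,\frac12,\frac34$. In particular $\lambda(s)>0.1$ on $[\frac14,\frac34]$.

The regression function is $\mathbb E[T\mid Z=z]=\frac12-\frac1{32}\sin z$. It has the same distribution before and after the true change point $s=\frac14$, where $\lambda(s)\approx0.21$.

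Transforming time does not help. Any $\mathbb E[\psi(T)\mid Z=z]$ is a constant plus $\langle w,(\cos z,\sin z)\rangle$ for some $w$. By continuity, $v_s\perp w$ at some $s\in[\frac14,\frac34]$, and reflection about $w$ shows that the projected past and future coincide there. In contrast, $\rho(z)=z$ retains at least half of the distance at every split, because the optimal set is an arc and is described by two cutoffs. A good projection can thus exist even when every regression fails.

### 1.2. Contribution and relation to other work

The theory of classifier-based tests and TV bounds that we know of treats one pair of distributions at a time (e.g. [2, 3, 4]). Classifiers are reused across splits in change point detection [5], where the aim is to locate changes. We are not aware of earlier results on the fraction of the TV curve that a common projection retains. Our contributions are as follows.

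- **Exact value for finitely many splits.** An explicit random projection retains, in expectation, a fraction $\kappa_k\sim\sqrt{8/(\pi k)}$ at each of $k$ splits. The constant is optimal for every $k$.
- **All splits at once.** For one fixed projection, we determine the worst-case fraction up to universal constants, both for $K$ change points and for arbitrary drift. There are no logarithmic factors and no conditions on the sample space.
- **Detection boundary.** A simultaneous HPLB based on one projection attains the rate $-1/3$. Even oracle cutoffs cannot improve on it.

Technically, the closest results are plank theorems, surveyed in [6]. Ball's theorem [7] yields a fraction $1/k$ at $k$ splits. The order $k^{-1/2}$ appears in Nazarov's theorem [8], under a Bessel inequality, and in Ball's theorem for complex Hilbert spaces [9].

The main difficulty here is the continuum of splits. Suppose a fraction $k^{-1/2}$ of a distance $\lambda$ is retained on a grid of $k$ splits. The interpolation error is of order $1/k$, which forces $k\gtrsim\lambda^{-2}$ and leaves only $\lambda^2$. We reach $\lambda^{3/2}$ through a bound on the quadratic variation of the posterior distribution function of time.

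We borrow the sign-flipping argument of Bang [10], the use of a bounded function of a signed sum from [8], the parallel sum of matrices [11], and the round structure of partial colouring [12]. The projection of Section 2.1 extends the majority encoding for random access codes [13].

Section 2 gives the setup and treats finitely many splits. Section 3 states the main results, and Section 4 discusses their use. Proofs are in the Appendix.

## 2. Theory and methodology

**Setup and notation.** As in Section 4 of [2], $T$ is uniform on $(0,1)$ and $Z\mid T=t\sim P_t$. The *family* $(P_t)$ is any Markov kernel into a measurable space $\mathcal X$. Let $P_{\le s}$ and $P_{>s}$ be the laws of $Z$ given $T\le s$ and $T>s$. A *projection* is a measurable map $\rho:\mathcal X\to\mathbb R$. We compare
$$\lambda(s)=\mathrm{TV}(P_{\le s},P_{>s})\qquad\text{and}\qquad \lambda_\rho(s)=\sup_y\big|P_{\le s}(\rho\le y)-P_{>s}(\rho\le y)\big| .$$
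The second quantity is the target of the adaptive bound of [2], applied to both orientations of $\rho$.

For a signed measure $\nu$, write $\nu(h)=\int h\,d\nu$, $\|\nu\|=|\nu|(\mathcal X)$ and $\|\nu\|_\rho=\sup_y|\nu(\rho\le y)|$. With $\mu$ the law of $Z$, put
$$\nu_s=\int_0^s(P_t-\mu)\,dt=s(1-s)(P_{\le s}-P_{>s}).$$
Then
$$\|\nu_s\|=2s(1-s)\lambda(s),\qquad \frac{\lambda_\rho(s)}{\lambda(s)}=\frac{2\|\nu_s\|_\rho}{\|\nu_s\|}.\tag{1}$$
The letters $c$ and $C$ denote positive universal constants, whose values may change.

**Definition 1.** For a family and a set $S$ of splits on which $\lambda>0$, the *retained fraction* is
$$R(S)=\sup_\rho\ \inf_{s\in S}\ \frac{\lambda_\rho(s)}{\lambda(s)},\qquad R(\emptyset)=1.$$

### 2.1. The shuffled vote

Fix splits $0<s_1<\dots<s_k<1$ and classifiers $\sigma_j:\mathcal X\to\{-1,1\}$. The *advantage* of $\sigma_j$ is
$$a_j=P_{\le s_j}(\sigma_j=1)-P_{>s_j}(\sigma_j=1),$$
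which equals $\lambda(s_j)$ for an optimal classifier.

Draw fair signs $e_1,\dots,e_k$ and a uniform permutation $\pi$, all independent. The *shuffled vote* is
$$\rho(z)=\min\operatorname*{arg\,max}_{0\le i\le k}\ \sum_{l\le i}e_{\pi(l)}\sigma_{\pi(l)}(z).\tag{2}$$
Let $(W_i)$ be a simple random walk started at $0$. By the reflection principle,
$$\kappa_k:=\frac2k\,\mathbb E\max_{0\le i\le k}W_i=\frac2k\big(\mathbb E|W_k|-\mathbb P(W_k>0)\big).$$
Hence $\kappa_k\le2/\sqrt k$ and $\kappa_k\sim\sqrt{8/(\pi k)}$.

**Proposition 1.** *For any family and any classifiers, the shuffled vote satisfies $\mathbb E\,\lambda_\rho(s_j)\ge\kappa_k a_j$ for every $j$.*

### 2.2. A least favourable family

**Example 1.** Let $\mu$ be uniform on $\mathcal X=\{-1,1\}^k$. Choose $\beta>0$ at most half of the smallest gap between the points $0,s_1,\dots,s_k,1$. Let $s\mapsto f_s(z)$ be piecewise linear with $f_0=f_1=0$ and $f_{s_j}(z)=\beta z_j$. Then $dP_t=(1+\partial_tf_t)\,d\mu$ defines a family with $k$ change points. It satisfies $d\nu_s=f_s\,d\mu$ and $\|\nu_{s_j}\|=\beta$.

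**Proposition 2.** *In Example 1, every projection satisfies*
$$\frac1k\sum_{j=1}^k\frac{\lambda_\rho(s_j)}{\lambda(s_j)}\le\kappa_k .$$

Thus $\kappa_k$ is the exact worst-case value of the best average fraction over $k$ splits. For a binary $\rho$, the same proof gives the bound $\mathbb E|W_k|/k\sim\sqrt{2/(\pi k)}$, the value known from [13]. Letting the cutoff depend on the split therefore gains a factor of two asymptotically.

## 3. Theoretical guarantees

A guarantee on average allows blind spots such as those of Section 1.1. We now require one fixed projection to work at every split.

### 3.1. All splits at once

Say that a family has at most $K$ change points if $t\mapsto P_t$ is constant on each of $K+1$ intervals covering $(0,1)$. Let $R_{\rm cp}(K)$ be the infimum of $R(\{s:\lambda(s)>0\})$ over all such families, on all sample spaces.

**Proposition 3.** *For all $K\ge1$,*
$$\frac c{\sqrt K}\le R_{\rm cp}(K)\le\frac2{\sqrt K}.$$

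The guarantee covers the splits between change points too, however small the distance is there.

For arbitrary drift, Proposition 3 shows that no positive fraction can be guaranteed at all splits. We therefore consider the splits with signal at least $\delta$,
$$S_\delta=\{s:\ s(1-s)\lambda(s)\ge\delta\}.$$
Let $R_{\rm all}(\delta)$ be the infimum of $R(S_\delta)$ over all families. The following is our main result.

**Proposition 4.** *For all $0<\delta\le1/4$,*
$$c\sqrt\delta\le R_{\rm all}(\delta)\le7\sqrt\delta .$$
*In particular, for every family and every $\lambda_0\in(0,1]$ there is a projection $\rho$ with*
$$\lambda_\rho(s)\ge c\,\lambda_0^{3/2}\qquad\text{for all } s\in[\tfrac14,\tfrac34]\text{ such that }\lambda(s)\ge\lambda_0 .$$

The projections that we construct are deterministic and take finitely many values. The proofs also show what additional projections gain.

**Corollary 1.** *Suppose $r$ projections are allowed, and the best of them is used at each split. Then the two worst-case fractions are of order $\min\{1,\sqrt{r/K}\}$ and $\min\{1,\sqrt{r\delta}\}$.*

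### 3.2. Detection rates

Let $(T_i,Z_i)_{i\le N}$ be iid copies of $(T,Z)$, and let $\hat\nu_s$ be the signed measure with mass $(\mathbb 1\{T_i\le s\}-s)/N$ at each $Z_i$.

Kiefer and Wolfowitz [14] show that $\mathbb P(\sqrt N\sup|\hat H-H|>x)\le Ce^{-cx^2}$ for every bivariate distribution function $H$ and its empirical version $\hat H$. Take $H$ to be that of $(T,\rho(Z))$, so that $\nu_s(\rho\le y)=H(s,y)-sH(1,y)$. Then for each $\alpha\in(0,1)$ there is a $c_\alpha$, depending only on $\alpha$, such that
$$\mathbb P\Big(\sup_s\|\hat\nu_s-\nu_s\|_\rho>c_\alpha/\sqrt N\Big)\le\alpha.\tag{3}$$
Consequently
$$\hat\lambda^\rho(s)=\frac{\|\hat\nu_s\|_\rho-c_\alpha/\sqrt N}{s(1-s)}$$
is an HPLB at level $\alpha$ simultaneously in $s$: with probability at least $1-\alpha$, $\hat\lambda^\rho(s)\le\lambda(s)$ for all $s$.

We compare this bound with the oracle-cutoff estimators of [2]. At a given split, let $F$ and $G$ be the projected past and future distribution functions. Let $\hat F$ and $\hat G$ be their empirical versions from independent samples of sizes at most $N$, and let $\mathrm{sd}(y)$ be the standard deviation of $\hat F(y)-\hat G(y)$. The estimators are
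$$\pm\big(\hat F(y)-\hat G(y)\big)-q_{1-\alpha}\,\mathrm{sd}(y),\tag{4}$$
where $q_{1-\alpha}$ is the standard normal quantile. The sign and the cutoff $y$ may depend on the true distributions.

**Proposition 5.** *Let $\alpha<1/2$ and $\delta_N=N^\gamma$ with $-1<\gamma<0$.*

1. *If $\gamma>-1/3$, every sequence of families admits projections $\rho_N$ such that*
$$\mathbb P\big(\hat\lambda^{\rho_N}(s)>0\text{ for all }s\in S_{\delta_N}\big)\to1 .$$
2. *If $\gamma<-1/3$, there is a sequence of families with the following property. For any projections $\rho_N$ there are splits $s_N\in S_{\delta_N}\cap[\frac14,\frac34]$ at which (4) is positive with probability at most $(1+q_{1-\alpha}^2)^{-1}+o(1)$, for every sign and cutoff.*

If each split has its own Bayes projection, (4) has power tending to one at any such split whenever $\gamma>-1/2$ [2]. The gap between the two rates is the cost of reuse.

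## 4. Practical considerations

The negative results hold for every projection. By conditioning on the training data, they also apply to projections learned on an independent sample of any size. A dip in a curve of HPLBs may therefore be unavoidable with one projection, and should be checked by refitting at that split.

Proposition 1 does not need optimal classifiers. A single estimate of the conditional distribution of $T$ given $Z$ supplies all of them: set $\sigma_j(z)=1$ when the estimate of $\mathbb P(T\le s_j\mid Z=z)$ exceeds $s_j$. Formula (2) then merges them into one score. The guaranteed expected fraction of each advantage is $\kappa_3=2/3$ for three splits. It is $\kappa_{19}\approx0.32$ for the nineteen splits used in the simulations of [2].

The projections of Propositions 3 and 4, in contrast, depend on the population family. Like the Bayes probability, they are benchmarks. The constants in their guarantees are small and have not been optimised.

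## 5. Discussion

We determined how much of the TV curve one projection can retain in the worst case: exactly on average over finitely many splits, and up to universal constants at all splits at once. Regression on time is lossless for one change point but can be blind with three, whereas some projection always retains a fraction of order $K^{-1/2}$. We leave open the optimal constants in Propositions 3 and 4, and the amount of training data needed to learn such a projection.

## Appendix A. Proofs

The negative results rest on the fact that the sublevel sets of a projection are nested. For the positive results, we cover the normalised measures $\nu_s$ by $k$ small sets, called cells. Lemma 3 then gives one projection that retains a fraction of order $k^{-1/2}$ on all cells. The technical lemmas are proved in Section A.3.

**Definition 2.** Let $\mathcal X$ be finite and let $\mu$ be a probability measure with full support. A set $\mathcal N$ of signed measures with norms in $[1,2]$ is an *$\varepsilon$-cell* if one of the following holds.

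**(a)** $\mathcal N$ is a line segment of length at most $\varepsilon$ in $\|\cdot\|$.

**(b)** $\mathcal N=\{\omega_s:s\in E\}$ with $E\subset[0,1]$ compact, and there are continuous nondecreasing functions $u_z$ on $[0,1]$ with $u_z(0)=0$ and $\sum_zu_z(1)\le\varepsilon^2$ such that
$$(\omega_t(z)-\omega_s(z))^2\le\mu(z)\,(u_z(t)-u_z(s))\qquad\text{for all } z\in\mathcal X \text{ and } s\le t\text{ in }E .$$

### A.1. Proofs for Section 2

**Proof of Proposition 1.** Fix $z$. The variables $e_j\sigma_j(z)$ are iid fair signs, independent of $\pi$. The sum
$$\sum_{j}e_j\sigma_j(z)\,\mathbb 1\{\rho(z)\ge\pi^{-1}(j)\}$$
is the maximum of the walk in (2). Its $k$ terms have equal expectation by symmetry, so
$$\mathbb E\big[e_j\mathbb 1\{\rho(z)\ge\pi^{-1}(j)\}\big]=\tfrac12\kappa_k\sigma_j(z).$$
Integrate this identity against $P_{\le s_j}-P_{>s_j}$, which has total mass zero. The right side becomes $\kappa_ka_j$, and the left side is at most $\mathbb E\lambda_\rho(s_j)$. ∎

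**Proof of Proposition 2.** Put $x_j(A)=\int_Az_j\,d\mu$. By (1), there are signs $e_j$ and sublevel sets $A_j$ of $\rho$ with $\lambda_\rho(s_j)/\lambda(s_j)=2e_jx_j(A_j)$. Relabel so that $A_1\supset\dots\supset A_k$. For every $z$,
$$\sum_je_jz_j\mathbb 1_{A_j}(z)\le\max_{0\le i\le k}\sum_{j\le i}e_jz_j .$$
Under $\mu$ the right side is the maximum of a simple random walk. Integrating gives the claim. ∎

### A.2. Proofs for Section 3

**Reduction to a finite space.** In both Propositions 3 and 4, the measures $\nu_s/\|\nu_s\|$ at the relevant splits form a totally bounded set. In the first case they lie in a finite-dimensional space. In the second, $s\mapsto\nu_s$ is Lipschitz and $\|\nu_s\|\ge2\delta$.

Take a finite $\frac12$-net of this set, and partition $\mathcal X$ by the Hahn decompositions of its members. Replacing $Z$ by its class in this partition reduces each relevant $\|\nu_s\|$ by at most a factor of two, and creates no new change point. Classes of $\mu$-measure zero can be ignored.

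By (1), it suffices for the lower bounds to treat a finite $\mathcal X$ on which $\mu$ has full support. For Proposition 4 we must then cover all $s$ with $\|\nu_s\|\ge\delta$. Below, $\varepsilon$ is the constant of Lemma 3.

**Proof of Proposition 3.** The upper bound is Proposition 2 with $k=K$.

For the lower bound, $\nu_s$ is affine in $s$ on each of $K+1$ intervals, so there it lies in a subspace of dimension at most two. In dimension one, a single unit vector is a cell. In dimension two, Auerbach's lemma gives a basis $\omega,\omega'$ with
$$\max(|x|,|y|)\le\|x\omega+y\omega'\|\le|x|+|y|.$$
Every element of the subspace is a multiple of a point on one of the segments $\{\omega+x\omega':|x|\le1\}$ and $\{x\omega+\omega':|x|\le1\}$. Each segment is a union of $\lceil2/\varepsilon\rceil$ cells of type (a). This gives at most $CK$ cells in total. The ratio in (1) is invariant under scaling, so Lemma 3 completes the proof. ∎

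**Proof of Proposition 4.** The upper bound is trivial for $\delta>1/12$. Otherwise, use Example 1 with $k+1=\lfloor1/(4\delta)\rfloor$, $s_j=j/(k+1)$ and $\beta=2\delta$. All $s_j$ lie in $S_\delta$, and $k\ge1/(12\delta)$. Proposition 2 gives $R(S_\delta)\le2\sqrt{12\delta}\le7\sqrt\delta$.

For the lower bound, put
$$f_z(s)=\nu_s(z)/\mu(z)=\mathbb P(T\le s\mid Z=z)-s.$$
This function is Lipschitz, vanishes at $0$ and $1$, and satisfies $f_z'\ge-1$ almost everywhere.

Fix a level $a=2^i\delta\le\frac12$, with $i\ge0$ an integer. Let $g_z$ agree with $f_z$ on the closed set $\{s\in[0,1]:\|\nu_s\|\le2a\}$, and interpolate linearly on the complementary intervals. Then $g_z$ has the same three properties. By convexity,
$$\sum_z\mu(z)|g_z(s)|\le2a\qquad\text{for all }s.\tag{5}$$

All real $x,y$ satisfy $(x-y)^2\le2\big|x|x|-y|y|\big|$. Since $(g_z|g_z|)'=2|g_z|g_z'$, we obtain
$$(g_z(t)-g_z(s))^2\le4\int_s^t|g_z|\,|g_z'|\qquad(s\le t).\tag{6}$$
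Moreover $\int_0^1|g_z|g_z'=0$, and the negative part of $g_z'$ is at most one. Hence
$$\int_0^1|g_z|\,|g_z'|=2\int_0^1|g_z|\,(g_z')_-\le2\int_0^1|g_z|.\tag{7}$$

Put $w_z=4a^{-2}\mu(z)|g_z||g_z'|$. By (5) and (7), $\int_0^1\sum_zw_z\le16/a$. Cut $[0,1]$ into at most $17/(a\varepsilon^2)$ closed intervals $I$, each with $\int_I\sum_zw_z\le\varepsilon^2$. By (6), each set
$$\{\nu_s/a:\ s\in I,\ a\le\|\nu_s\|\le2a\}$$
is a cell of type (b), with $u_z(s)=\int_{I\cap[0,s]}w_z$.

Since $\|\nu_s\|\le\frac12$ always, the levels $a$ together cover all $s$ with $\|\nu_s\|\ge\delta$. The total number of cells is at most $34/(\delta\varepsilon^2)$. Lemma 3 and (1) give the fraction $c\sqrt\delta$. For the last assertion, take $\delta=3\lambda_0/16$. ∎

**Proof of Corollary 1.** For the lower bounds, divide the $k$ cells into $r$ groups of at most $\lceil k/r\rceil$ cells, and apply Lemma 3 to each group.

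For the upper bounds, use the same instances of Example 1 as above. By Lemma 1, each projection satisfies $\sum_j(\lambda_\rho(s_j)/\lambda(s_j))^2\le16$. Summing over the $r$ projections shows that at some $s_j$ all $r$ ratios are at most $4\sqrt{r/k}$. ∎

**Proof of Proposition 5.** *Part 1.* Proposition 4 gives projections with $\|\nu_s\|_{\rho_N}\ge c\delta_N^{3/2}$ on $S_{\delta_N}$. By (3), the estimation error is $O_{\mathbb P}(N^{-1/2})$, uniformly in $s$ and in the family. Since $\sqrt N\delta_N^{3/2}\to\infty$, the claim follows.

*Part 2.* For large $N$, use Example 1 with $k+1=\lfloor1/(8\delta_N)\rfloor$, $s_j=j/(k+1)$ and $\beta=2\delta_N$. Then $P_t\ge\mu/2$ for all $t$. For $A=\{\rho_N\le y\}$ and $s_j\in[\frac14,\frac34]$,
$$|F(y)-G(y)|\le6\beta|x_j(A)|,\qquad \mathrm{sd}(y)^2\ge\frac{\mu(A)\mu(A^c)}{4N}.$$
If $\mu(A)\in\{0,1\}$, then (4) is zero, so we exclude these sets.

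For each $i\ge1$, apply Lemma 1 to the sublevel sets with $2^{-i-1}<\mu(A)\le2^{-i}$. Do the same for complements of sublevel sets, using $x_j(A^c)=-x_j(A)$. This gives
$$\sum_j\max_A\frac{x_j(A)^2}{\mu(A)\mu(A^c)}\le2\sum_{i\ge1}4\cdot2^{-3i/2}\cdot2^{i+2}\le C.$$
At least $k/3$ of the $s_j$ lie in $[\frac14,\frac34]$. At one of them, therefore,
$$\sup_y\frac{|F(y)-G(y)|}{\mathrm{sd}(y)}\le C\beta\sqrt{N/k}\le C\sqrt N\,\delta_N^{3/2}\to0 .$$
Cantelli's inequality gives the stated bound. ∎

### A.3. Technical results

We use three standard facts (see [15]).

- *Gaussian concentration.* If $X$ is a centred $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|X|>x)\le2e^{-x^2/(2L^2)}$. We call any centred variable with this tail bound *$L^2$-subgaussian*.
- *Dudley's bound, in a special case.* Let $u$ be nondecreasing, with total increase $V$. Let $(X_s)$ be a continuous process on a compact subset of $\mathbb R$ such that $X_t-X_s$ is $|u(t)-u(s)|$-subgaussian. Then $\mathbb E\sup_s|X_s-X_{s_0}|\le C\sqrt V$ for any fixed $s_0$. This holds because the covering number at radius $x$ is at most $1+V/x^2$.
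- *Chernoff's bound.* A sum of independent $[0,b]$-valued variables with mean $M$ is at most $M/2$ with probability at most $e^{-M/(8b)}$.

**Lemma 1.** *In Example 1, let $A_1,\dots,A_k$ be subsets of a set $A$, totally ordered by inclusion. Then $\sum_jx_j(A_j)^2\le4\mu(A)^{3/2}$.*

*Proof.* Write $x_j=x_j(A_j)$, and let $|x|$ be the Euclidean norm. Relabel so that the sets decrease, and put $M(z)=\max_i|\sum_{j\le i}x_jz_j|$. Doob's inequality and the fourth moment of a Rademacher sum give $\|M\|_{L^4(\mu)}\le\frac43\cdot3^{1/4}|x|\le2|x|$. By Hölder's inequality,
$$|x|^2=\int\sum_jx_jz_j\mathbb 1_{A_j}\,d\mu\le\int_AM\,d\mu\le2\mu(A)^{3/4}|x| .\qquad∎$$

The next lemma provides a bounded random function that responds to each of $n$ given classifiers, yet fluctuates little in every direction of $L^2(\mu)$.

**Lemma 2.** *Let $D$ be a finite set with a strictly positive measure $\mu$, and let $\sigma_1,\dots,\sigma_n:D\to\{-1,1\}$. There is a random function $h:D\to[-1,1]$ with the following properties.*

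1. *For every signed measure $\nu$ on $D$, the variable $\nu(h)$ is $v$-subgaussian, where*
$$v=\frac{\mu(D)}n\sum_{z\in D}\frac{\nu(z)^2}{\mu(z)}.$$
2. *Fix $j$ and $\nu$ with $\sigma_j\nu\ge0$ pointwise. Then $h$ has the law of $\bar h+e\,d$, where $e$ is a fair sign independent of the random functions $(\bar h,d)$, and with probability at least $1/2$,*
$$\nu(d)\ge\frac{\|\nu\|}2\max\Big\{\|d\|_\infty,\ \frac1{24\sqrt n}\Big\}.\tag{8}$$

*Proof.* The statement is invariant under scaling of $\mu$, so assume $\mu(D)=1$. On $L^2(\mu)$, where each $\sigma_j$ is a unit vector, define
$$\Sigma=\sum_j\sigma_j\otimes\sigma_j,\qquad\Gamma=\frac1n\big(I-(I+\Sigma)^{-1}\big).$$
Inversion reverses the positive semidefinite order, so $(I+\Sigma)^{-1}\preceq I-\frac12\sigma_j\otimes\sigma_j$. Together with the spectral theorem, this gives
$$\Gamma\preceq\frac In,\qquad\Gamma\preceq\frac\Sigma n,\qquad\Gamma\succeq\frac{\sigma_j\otimes\sigma_j}{2n}\quad\text{for every }j.\tag{9}$$
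Let $Y$ be a centred Gaussian vector in $L^2(\mu)$ with covariance operator $\Gamma$. Put $h(z)=\phi(Y(z))$, where $\phi(x)=\max(-1,\min(1,x/4))$.

*Part 1.* Write $Y=\Gamma^{1/2}Y_0$ with $Y_0$ standard Gaussian. Then $\nu(h)$ is an odd function of $Y_0$. By the first relation in (9), its Lipschitz constant is at most $n^{-1/2}\|d\nu/d\mu\|_{L^2(\mu)}=\sqrt v$. Gaussian concentration applies.

*Part 2.* By the third relation in (9), we may write $Y=Y'+\xi\sigma_j/\sqrt{2n}$, where $Y'$ is centred Gaussian and $\xi$ is an independent standard normal. Set
$$h^\pm=\phi\big(Y'\pm|\xi|\sigma_j/\sqrt{2n}\big),\qquad\bar h=\frac{h^++h^-}2,\qquad d=\frac{h^+-h^-}2,\qquad e=\operatorname{sign}\xi .$$
Then $h=\bar h+e\,d$, and $e$ is independent of $(\bar h,d)$.

Put $b=|\xi|/(4\sqrt{2n})$. We have $0\le\sigma_jd\le b$. Moreover $\sigma_j(z)d(z)=b$ unless one of the two numbers $Y'(z)\pm\xi/\sqrt{2n}$ lies outside $[-4,4]$. Both have variance at most one, by the second relation in (9). So each $z$ is exceptional with probability at most $1/8$.

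By Markov's inequality, the exceptional points carry more than half of $|\nu|$ with probability at most $1/4$. Also $\mathbb P(|\xi|<1/4)\le1/4$. Outside these two events, $\nu(d)\ge b\|\nu\|/2$ and $b\ge1/(24\sqrt n)$. This proves (8). ∎

**Lemma 3.** *There are universal constants $\varepsilon,c\in(0,1)$ with the following property. For any $\varepsilon$-cells $\mathcal N_1,\dots,\mathcal N_k$ on a finite space $(\mathcal X,\mu)$, there is a projection $\rho$ such that $\|\nu\|_\rho\ge c/\sqrt k$ for all $\nu\in\bigcup_j\mathcal N_j$.*

*Proof.* We construct an injective $\rho$, that is, an ordering of $\mathcal X$. Any ordering satisfies
$$\|\nu\|_\rho\ge\tfrac12\max_z|\nu(z)|,\qquad\|\nu\|_\rho\ge\tfrac14|\nu(h\mathbb 1_D)|.\tag{10}$$
The second bound holds whenever $D$ is an interval of the ordering and $h:D\to[-1,1]$ is monotone. It follows by summation by parts, since $h\mathbb 1_D$ has variation at most $4$.

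*Step 1: representatives.* Let $\zeta>0$ be a universal constant, fixed in Step 3. Call $\nu$ *diffuse* if $\max_z|\nu(z)|\le\zeta/\sqrt k$. By the first bound in (10), a cell without diffuse elements is handled by every ordering, and we discard it. In each remaining cell $\mathcal N_j$, choose a diffuse element $\nu^j$ and a sign function $\sigma_j$ with $\sigma_j\nu^j\ge0$. These cells are initially *open*.

*Step 2: a random construction.* Put
$$\tau=\frac{63}{64},\qquad\theta_l=\frac{1-\tau^{1/4}}4\,\tau^{l/4},$$
and let $L$ be the largest integer with $256k\tau^L\ge1$. In round $l=0,\dots,L$, let $n_l$ be the number of open cells, and proceed as follows.

- Draw two independent sets $B_{l,1},B_{l,2}$, each containing every point independently with probability $\theta_l$. Let $D_{l,i}$ be $B_{l,i}$ minus all sets drawn before it.
- If $n_l>0$, draw $h_{l,i}$ on each nonempty $D_{l,i}$ according to Lemma 2, independently, using the $\sigma_j$ of the open cells. Extend these functions by zero.
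- Close an open cell if each of its elements $\nu$ satisfies
$$\max_{i=1,2}|\nu(h_{l,i})|\ge\eta_l:=\frac{\theta_l}{384\sqrt{n_l}} .$$

*Step 3: the sets carry enough mass.* Let $\Omega_l$ be the event that
$$|\nu^j|(D_{l',i})\ge\theta_{l'}/4\qquad\text{for all } j,\ i \text{ and } l'\le l,$$
and let $\Omega_{-1}$ be the sure event.

Since $\sum_l2\theta_l\le\frac12$, points belong to $D_{l,i}$ independently, each with probability at least $\theta_l/2$. As $\nu^j$ is diffuse and has norm at least one, Chernoff's bound shows that each inequality fails with probability at most $\exp(-\theta_l\sqrt k/(16\zeta))$.

For $l\le L$ we have $\theta_l\ge ck^{-1/4}$. Also $L+1\le C\log(2k)$. Hence
$$\mathbb P(\Omega_L^c)\le Ck\log(2k)\exp(-ck^{1/4}/\zeta).$$
Fix $\zeta$ so small that this is at most $1/4$ for all $k\ge1$.

*Step 4: a round closes a cell with constant probability.* Condition on the rounds before $l$, and let $\mathcal N_j$ be open. We show that
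$$\mathbb P\big(\Omega_l\text{ holds and }\mathcal N_j\text{ stays open}\big)\le31/32.\tag{11}$$
We drop the index $l$ from $\theta,\eta,n,B_i,D_i,h_i$. For each type of cell we give an event $H$, determined by $B_1,B_2$, with $\mathbb P(H)\ge1/2$. We then show that, given sets for which $H\cap\Omega_l$ holds, the cell closes with probability at least $1/16$. This implies (11).

*Type (a).* Let $\Delta$ be the difference of the endpoints of the segment, and put
$$H=\{|\Delta|(B_1)+|\Delta|(B_2)\le4\varepsilon\theta\}.$$
Markov's inequality gives $\mathbb P(H)\ge1/2$.

Write $h_i=\bar h_i+e_id_i$ as in Lemma 2, applied to the restriction of $\nu^j$ to $D_i$. With probability at least $1/4$, (8) holds for both $i$. If $\varepsilon\le1/64$, then every $\nu$ in the segment satisfies
$$\nu(d_i)\ge\frac\theta8\max\Big\{\|d_i\|_\infty,\frac1{24\sqrt n}\Big\}-4\varepsilon\theta\|d_i\|_\infty\ge\eta .$$
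Therefore $|\nu(h_i)|\ge\eta$ wherever $e_i\,\nu(\bar h_i)\ge0$.

The map $\nu\mapsto\nu(\bar h_i)$ is affine on the segment. If it does not change sign for some $i$, one value of $e_i$ covers the whole segment. Otherwise each of the two maps has one zero, and $e_i$ selects the part before or after that zero. The part before the later zero and the part after the earlier zero together cover the segment.

In all cases, at least one of the four sign pairs closes the cell. The signs are independent of the functions $\bar h_i,d_i$, so the cell closes with probability at least $1/16$.

*Type (b).* Put
$$H=\Big\{\mu(B_1)\le4\theta,\ \ \sum_{z\in B_1}u_z(1)\le4\varepsilon^2\theta\Big\}.$$
Again $\mathbb P(H)\ge1/2$ by Markov's inequality.

With probability at least $1/4$, (8) holds on $D_1$ and $e_1\nu^j(\bar h_1)\ge0$. In that case $|\nu^j(h_1)|\ge2\eta$.

By part 1 of Lemma 2, the process $s\mapsto\omega_s(h_1)$ satisfies the hypothesis of Dudley's bound with $u=n^{-1}\mu(D_1)\sum_{z\in D_1}u_z$. The total increase of $u$ is at most $16\varepsilon^2\theta^2/n$. Thus, for a small enough universal $\varepsilon$,
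$$\mathbb E\sup_{\nu\in\mathcal N_j}|\nu(h_1)-\nu^j(h_1)|\le\frac{C\varepsilon\theta}{\sqrt n}\le\frac\eta8 .$$
The supremum exceeds $\eta$ with probability at most $1/8$. So the cell closes with probability at least $\frac14-\frac18\ge\frac1{16}$. This proves (11).

*Step 5: conclusion.* By (11) and induction, $\mathbb E[n_l\mathbb 1_{\Omega_{l-1}}]\le k(31/32)^l$ for $l\le L+1$. Markov's inequality gives
$$\mathbb P\big(\Omega_L\text{ holds and }n_l>256k\tau^l\text{ for some }l\le L+1\big)\le\frac1{256}\sum_{l\ge0}\Big(\frac{62}{63}\Big)^l<\frac14 .$$
Together with Step 3, this shows that some outcome has $n_l\le256k\tau^l$ for all $l\le L+1$. Fix such an outcome. Then $n_{L+1}=0$, so every cell was closed in some round $l$, at a level
$$\eta_l\ge\frac{\theta_0\,\tau^{l/4}}{384\sqrt{256k\tau^l}}\ge\frac c{\sqrt k}.$$

Order $\mathcal X$ by listing the disjoint sets $D_{l,i}$ one after another, each sorted by $h_{l,i}$ with ties broken arbitrarily. Place the remaining points last. The second bound in (10) now gives $\|\nu\|_\rho\ge c/\sqrt k$ on every closed cell. ∎
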